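\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}[lemma]{Proposition}
\renewcommand{\thelemma}{A\arabic{lemma}}
\newcommand{\M}{\mathcal M}
\newcommand{\N}{\mathcal N}
\newcommand{\T}{\mathcal T}
\newcommand{\K}{\mathcal K}
\newcommand{\F}{\mathbb F}
\newcommand{\Cov}{\operatorname{Cov}}

\begin{document}

\begin{center}
{\Large\bf The Strong Mixing Rates at Which Nonlinear Causality\\[4pt] between Finite-Valued Series Can Be Tested}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\bigskip\noindent{\bf Abstract}\quad
Model-free tests of Granger causality, such as that of Bai et al.\ (2017), are justified by stationarity and strong mixing. We determine when these assumptions can suffice, for series with finitely many values and for causality defined with the entire past. Suppose that the mixing coefficients are $O(a_k)$ for a given positive sequence $a_k\to0$, and let $\gamma=\limsup k^{-1}\log(1/a_k)$. We prove that a consistent test with pointwise asymptotic level exists if and only if $\gamma=\infty$. Thus no geometric rate is enough, however fast, even for two binary series. If the target series has $q$ values and the source has at least $q$, the supremum of the transfer entropies that escape all uniformly valid tests is $(\log q)^2/(\log q+2\gamma)$, up to an absolute constant factor. At polynomial rates it is exactly $\log q$, the largest value possible.

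\bigskip\noindent{\bf Keywords:}\quad nonlinear Granger causality, Hiemstra-Jones test, strong mixing, transfer entropy, consistent test

\section{Introduction}

Granger (1969, 1980) calls $\{Y_t\}$ a cause of $\{X_t\}$ when the past of $Y$ improves the forecast that can be made from the past of $X$ alone. Hiemstra and Jones (1994) proposed a nonparametric test of this relation (the HJ test), and Bai et al.\ (2010) carried it over to vector series. Diks and Panchenko (2005, 2006) showed that the HJ test can over-reject severely. Bai et al.\ (2017) rebuilt the multivariate statistic from pairs of observations a fixed distance apart. Their central limit theorem needs only strong mixing at a polynomial rate. The HJ test had relied on the conditions of Denker and Keller (1983), which imply the stronger property of absolute regularity.

The goal of this line of work is a test that assumes only stationarity and weak dependence, keeps its level when there is no causality, and eventually detects causality of any form. The existing positive results assume more. Kontoyiannis and Skoularidou (2016) treat finite Markov chains of given order. Santana and Ferreira (2026) obtain concentration bounds for a class of chains with unbounded memory. Shi and Shah (2026) require sufficiently accurate regression estimates. For finite-valued ergodic series the strength of causality can be estimated consistently (see Jiao et al., 2013), but an estimate does not decide whether the strength is zero.

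The closest negative results also leave the question open. Shah and Peters (2020) showed that a uniformly valid test of conditional independence has no power, and Sutherland (2026) showed that pointwise validity is incompatible with consistency. Both results need a continuous conditioning variable, and both fail for discrete independent observations. Yao (2026) proved that the independence of two series cannot be tested consistently when only ergodicity is assumed, with no mixing rate.

In this paper we settle the question for finite-valued series. A valid and consistent test exists exactly when the assumed strong mixing rate is faster than every geometric rate along a subsequence. Under absolute regularity, by contrast, any prescribed rate is enough. We also find, up to an absolute constant, how strong a causal effect can stay hidden at each rate. Since real-valued series include finite-valued ones, the negative results apply to tests for real vector series as well. The main tool is a function of a long stretch of past noise that is exactly distributed as fresh noise on short windows. Its mixing coefficients obey a prescribed geometric bound that does not depend on the length of the stretch.

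Section 2 recalls the test of Bai et al.\ (2017) and sets up the problem. Section 3 presents a new test and the main theorems. Section 4 examines the type of model used in simulation studies, and Section 5 concludes. The proofs are in the Appendix.

\section{The Causality Hypothesis and the Tests Extended from the HJ Test}

Let $Z_t=(X_t,Y_t)$, $t\in\mathbb Z$, be strictly stationary, where $X_t$ and $Y_t$ may be vectors. We write $Z_i^j=(Z_i,\dots,Z_j)$ and $Z_{\le t}=(Z_s)_{s\le t}$. The strong mixing coefficient across a gap of $k\ge0$ observations is
\[
\alpha(k)=\sup\big\{|P(E\cap E')-P(E)P(E')|:\ E\in\sigma(Z_{\le0}),\ E'\in\sigma(Z_{>k})\big\}.
\]
The series is \emph{finitely dependent} if $\alpha(k)=0$ for some $k$.

\begin{definition}\label{def}
The series $\{Y_t\}$ does not Granger cause $\{X_t\}$ if $X_1$ and $Y_{\le0}$ are conditionally independent given $X_{\le0}$. The law of $Z$ is then called non-causal, and otherwise causal.
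\end{definition}

Bai et al.\ (2017) fix a lead length, two lag lengths, a radius $e$ and a distance $l$, and compare two times $l$ apart. Let $C_4$ be the probability that the two lag vectors of $X$ are within $e$, and $C_2$ the probability that this holds for both $X$ and $Y$. Let $C_3$ and $C_1$ be the corresponding probabilities when the lead vectors of $X$ must also be within $e$. They prove that
\[
\sqrt n\,\big(\hat C_1/\hat C_2-\hat C_3/\hat C_4\big)
\]
is asymptotically normal if $C_1/C_2=C_3/C_4$ and
\begin{equation}\label{ibr}
\sum_k\alpha(k)^{\delta/(2+\delta)}<\infty\quad\text{for some }\delta>0 .
\end{equation}

\noindent{\bf Remark:} The identity $C_1/C_2=C_3/C_4$ is a finite-lag substitute for Definition \ref{def}, and nothing below contradicts their limit theorem. One might hope to reach Definition \ref{def} by letting the lags grow, shrinking $e$, combining several $l$, or changing the statistic. Our results cover all such modifications.

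\medskip
Unless stated otherwise, $X_t$ and $Y_t$ take values in fixed finite sets $\mathcal X$ and $\mathcal Y$, each with at least two points, and $q=|\mathcal X|$. Let $H$ and $I$ denote entropy and mutual information, with natural logarithms. The strength of causality under a law $P$ is measured by the transfer entropy (Schreiber, 2000)
\[
\tau(P)=I(X_1;Y_{\le0}\mid X_{\le0})=H(X_1\mid X_{\le0})-H(X_1\mid Z_{\le0}).
\]
It lies in $[0,\log q]$ and vanishes exactly when $P$ is non-causal.

A \emph{rate} is a positive sequence $a=(a_k)_{k\ge0}$ that tends to zero. Its \emph{exponent} is
\[
\gamma=\gamma(a)=\limsup_{k\to\infty}\frac1k\log\frac1{a_k}\in[0,\infty].
\]
Let $\M(a,C)$ be the set of stationary laws with $\alpha(k)\le Ca_k$ for all $k$, and let $\N(a,C)$ be its non-causal part. Their unions over $C$ are $\M(a)$ and $\N(a)$. The class $\M(a)$ contains all finitely dependent laws. If $\gamma'>\gamma$, then $e^{-\gamma'k}=O(a_k)$.

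A test is a sequence of functions $\phi_n(Z_1^n)\in[0,1]$, which give the probability of rejecting non-causality.

\begin{definition}
A test is valid at rate $a$ if $\limsup_nE_P\phi_n\le\alpha_0$ for each $P\in\N(a)$, where $\alpha_0\in(0,1)$ is the nominal level. It is consistent at rate $a$ if $E_Q\phi_n\to1$ for each causal $Q\in\M(a)$.
\end{definition}

This is the pointwise validity that a central limit theorem under the null hypothesis provides. No uniformity is required.

\section{A New Test and the Limits of All Tests}

We begin with the test. Suppose that $\gamma>0$. Choose $k_j\to\infty$ such that $\lambda_j=\log(1/a_{k_j})$ satisfies $\lambda_j/k_j\to\gamma$, and put
\[
m_j=\Big\lfloor\frac{2(\lambda_j-\sqrt{\lambda_j})}{\log q}\Big\rfloor,\qquad
u_j=4q^{m_j/2}a_{k_j}\log q+\frac{\log2}{m_j}.
\]
We discard finitely many terms so that $\lambda_j>0$ and $m_j\ge1$. Then
\begin{equation}\label{tuning}
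m_j\to\infty,\qquad u_j\to0,\qquad \frac{k_j}{k_j+m_j}\to\frac{\log q}{\log q+2\gamma}.
\end{equation}
Define
\[
D_j=\frac{H(X_1^{m_j})}{k_j+m_j}-H(X_{m_j+1}\mid Z_1^{m_j}).
\]
The denominator $k_j+m_j$ makes the first term an approximate lower bound for $H(X_1\mid X_{\le0})$, whatever the remote past may contain. Let $\hat D_{j,n}$ be the value of $D_j$ at the empirical distribution of the blocks of length $m_j+1$ in $Z_1^n$.

\begin{theorem}\label{pos}
Let $\mathcal X,\mathcal Y$ be finite and let $0<\gamma(a)\le\infty$. There are integers $N_1<N_2<\cdots$, depending only on $a$ and the alphabets, with the following property. For $N_j\le n<N_{j+1}$, let $\phi_n$ reject when $\hat D_{j,n}>\sqrt{u_j}+1/j$. Then $\sup_{P\in\N(a,C)}E_P\phi_n\to0$ for every $C$, and $E_Q\phi_n\to1$ for every $Q\in\M(a)$ with
\[
\tau(Q)>\frac{(\log q)^2}{\log q+2\gamma}.
\]
\end{theorem}

Playing the mixing rate against the number of blocks is an old idea. Martin (1974) showed that finite-state processes with a superexponential strong mixing rate are Bernoulli. Our main result is that, for testing causality, this very strong requirement cannot be relaxed.

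\begin{theorem}\label{neg}
Let $\gamma(a)<\infty$. Suppose that $E_Q\phi_n\to1$ for every causal, finitely dependent law $Q$ of two binary series. Then there is a non-causal law $P$ of two binary series, with $\alpha(k)=O(a_k)$, such that
\[
\limsup_{n\to\infty}E_P\phi_n=1 .
\]
\end{theorem}

The law $P$ does not vary with $n$. The two theorems together give the criterion.

\begin{corollary}
For finite alphabets with at least two points each, a test that is valid and consistent at rate $a$ exists if and only if $\gamma(a)=\infty$.
\end{corollary}

Every geometric rate satisfies (\ref{ibr}). Hence no statistic is asymptotically standard normal under all non-causal laws satisfying (\ref{ibr}) and diverges under all causal ones.

We next ask how much causality can be hidden. Call a causal law $Q\in\M(a)$ \emph{undetectable at rate $a$} if there is a constant $C$, which may depend on $Q$, such that
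\[
E_Q\phi_n\le\sup_{P\in\N(a,C)}E_P\phi_n\qquad\text{for every $n$ and every $\phi_n$}.
\]
In words, the power against $Q$ never exceeds the size over $\N(a,C)$. Let $\tau^*(a)$ be the supremum of $\tau(Q)$ over such laws, and put $\tau^*(a)=0$ if there are none.

\begin{theorem}\label{thr}
There is an absolute constant $c>0$ such that, for all finite alphabets with $|\mathcal Y|\ge|\mathcal X|=q\ge2$ and every rate $a$,
\[
c\,\frac{(\log q)^2}{\log q+2\gamma}\ \le\ \tau^*(a)\ \le\ \frac{(\log q)^2}{\log q+2\gamma}.
\]
If $\gamma=0$, then $\tau^*(a)=\log q$.
\end{theorem}

\noindent{\bf Remark (absolute regularity):} Suppose that the bound $Ca_k$ is imposed on the absolute regularity coefficient $\beta(k)$. The mean total variation distance in the proof of Lemma \ref{info} is then at most $Ca_k$ for every block length. The proof of Theorem \ref{pos} applies with $k_j=j$, $m_j=j^2$ and $u_j=a_j\log q+j^{-2}\log2$. It gives a valid and consistent test for every rate $a$. So the choice between the two mixing conditions can decide whether causality is testable.

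\medskip\noindent{\bf Remark (smooth densities):} Add independent i.i.d.\ noise, with a smooth density supported in $(-1/4,1/4)$, to each of the two binary series. The binary values and the noise can be recovered from the sums, so causality and the mixing coefficients are unchanged. A test based on the sums is a randomized test based on the binary series. Theorem \ref{neg} therefore also holds for bounded real series whose finite-dimensional densities are infinitely differentiable.

\section{The Simulation Model Revisited}

Power is usually illustrated with models of the form
\begin{equation}\label{model}
X_t=\psi(Y_{t-1},\dots,Y_{t-r})+\varepsilon_t ,
\end{equation}
where $\psi$ is measurable and $\{Y_t\}$ and $\{\varepsilon_t\}$ are independent i.i.d.\ sequences. Bai et al.\ (2017) use $X_t=\beta Y_{1,t-1}Y_{2,t-1}+\varepsilon_t$. For these models we can give an exact statement in place of a simulation. In this section $Y_t$ is any random vector, and the addition takes place in a Euclidean space or in the integers modulo $q$.

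\begin{theorem}\label{sim}
Suppose that $\varepsilon_t$ is not almost surely constant. There are $C<\infty$ and $\gamma_0>0$, depending only on $r$ and the law of $\varepsilon_t$, with the following property. For every $n$, the distribution of $Z_1^n$ under (\ref{model}) is a mixture of distributions of $Z_1^n$ under stationary non-causal laws with $\alpha(k)\le Ce^{-\gamma_0k}$ for all $k$. If the model takes values in a finite set $\mathcal X\times\mathcal Y$, so do these laws.
\end{theorem}

Whatever rejection probability a test attains under (\ref{model}), it attains at least as much under some non-causal law with this fixed geometric bound. In particular, every causal finite-valued model (\ref{model}) with non-constant noise is undetectable at every polynomial rate.

For example, let $Y_t$ be uniform on the integers modulo $q$, and let $X_t=Y_{t-1}+\varepsilon_t$. Then $\{X_t\}$ is i.i.d.\ uniform, so
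\begin{equation}\label{copy}
\tau=\log q-H(\varepsilon_1).
\end{equation}
The series $X$ may copy $Y$ with one error in a million steps and still be covered by the theorem.

\section{Conclusion and Remarks}

For finite-valued series, strong mixing supports a valid and consistent test of Granger non-causality if and only if the assumed rate is superexponential along a subsequence. Under condition (\ref{ibr}) one must either test a finite-lag hypothesis or assume more. For finite-valued series, a prescribed rate of absolute regularity is one sufficient assumption.

The test of Theorem \ref{pos} serves to locate this boundary, and we make no claim about its performance in small samples. We have not determined the exact value of $\tau^*(a)$ for $0<\gamma<\infty$. We also do not know whether Theorem \ref{sim} extends to all finite Markov chains with positive transition probabilities.

\section*{Appendix}
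\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

\subsection*{A1: Three auxiliary results}

The first lemma uses a known type of comparison between strong mixing and total variation; see Bradley (1983).

\begin{lemma}\label{info}
Let $\Xi$ take at most $K$ values. Let $\mathcal F$ be a $\sigma$-field such that $|P(E\cap E')-P(E)P(E')|\le\alpha$ for all $E\in\mathcal F$ and $E'\in\sigma(\Xi)$. Then $I(\Xi;\mathcal F)\le4\sqrt K\,\alpha\log K+\log2$.
\end{lemma}

\begin{proof}
Put $\delta_x=P(\Xi=x\mid\mathcal F)-P(\Xi=x)$. For any signs $s_x$ we have $\sum_xs_x\delta_x=2\sum_{s_x=1}\delta_x$, so $E|\sum_xs_x\delta_x|\le4\alpha$. Averaging over independent signs and using Khintchine's inequality gives $E(\sum_x\delta_x^2)^{1/2}\le4\sqrt3\,\alpha$. The total variation distance $d=\frac12\sum_x|\delta_x|$ therefore has mean at most $4\sqrt K\alpha$. By Fano's inequality applied to a maximal coupling, the entropies of two laws on $K$ points at distance $d$ differ by at most $d\log K+\log2$.
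\end{proof}

Corollary 6 of Holroyd and Liggett (2016) states that every non-lattice shift of finite type on $\mathbb Z$ supports a stationary finitely dependent process. Non-lattice means that the possible recurrence times of some allowed pattern have greatest common divisor one. We need the following case.

\begin{lemma}\label{frames}
For every $\ell\ge2$ there is a random set $\K\subset\mathbb Z$, unbounded in both directions, whose successive points are $\ell$ or $\ell+1$ apart and whose indicator sequence is stationary and finitely dependent.
\end{lemma}

The last result is a case of Theorem 1 of Bourgain and Gamburd (2008), in its spectral form.

\begin{lemma}\label{bg}
Let a finite set $\Sigma\subset SL_2(\mathbb Z)$ generate a free group of rank two. There is $c_0>0$ such that, for all large primes $\pi$ and all $f:SL_2(\F_\pi)\to\mathbb R$ with mean zero,
\[
\sum_{s\in\Sigma}\|f(\cdot\,s)-f\|^2\ge c_0\|f\|^2 .
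\]
Here the mean and the $L^2$ norm refer to the uniform distribution.
\end{lemma}

\subsection*{A2: Proof of Theorem \ref{pos}}

Write $h=H(X_1\mid X_{\le0})$, $k=k_j$ and $m=m_j$. Let $P\in\M(a,C)$ with $C\ge1$. The chain rule and Lemma \ref{info} give
\[
(k+m)h=H(X_1^{k+m}\mid X_{\le0})\ge H(X_{k+1}^{k+m}\mid X_{\le0})\ge H(X_1^m)-Cmu_j .
\]
If $P$ is non-causal, then $h=H(X_1\mid Z_{\le0})\le H(X_{m+1}\mid Z_1^m)$. Hence
\begin{equation}\label{null}
D_j\le Cu_j\qquad\text{on }\N(a,C).
\end{equation}
For every stationary law, $H(X_1^m)\ge mh$, and $H(X_{m+1}\mid Z_1^m)\to h-\tau$ as $m\to\infty$. By (\ref{tuning}) and $h\le\log q$,
\begin{equation}\label{alt}
\liminf_jD_j\ge\tau-\frac{(\log q)^2}{\log q+2\gamma}.
\end{equation}

For fixed $j$, the quantity $D_j$ is a uniformly continuous function of the law of $Z_1^{m+1}$. On $\M(a,j)$, each empirical block frequency is unbiased and has variance at most
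\[
\Big(2m+1+2j\sum_{i<n}a_i\Big)\Big/(n-m),
\]
which tends to zero as $n\to\infty$. So we can choose increasing $N_j$ such that $P(|\hat D_{j,n}-D_j|>1/j)\le1/j$ for all $n\ge N_j$ and all $P\in\M(a,j)$.

Once $j\ge C$ and $C\sqrt{u_j}\le1$, (\ref{null}) shows that the size over $\N(a,C)$ is at most $1/j$. The critical values tend to zero, so (\ref{alt}) gives the assertion on power. \qed

\subsection*{A3: A pseudo-random sequence with a uniform mixing bound}

Fix an integer $R\ge1$, and put
\[
b=24R,\qquad p=2^{-6R^2}.
\]
Bits, vectors and matrices in this part are over the field $\F_2$. We first choose a linear code by the usual random coding argument.

\begin{lemma}\label{code}
There are $c_1,c_2,\ldots\in\F_2^b$ with the following property. For every $m\ge1$ and every nonempty $B\subset\{0,\dots,Rm\}$, some $i\in\{1,\dots,m\}$ has $\sum_{e\in B}c_{e+i}\ne0$.
\end{lemma}

\begin{proof}
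Take the $c_i$ independent and uniform. For fixed $m$ and $B$, the $i$th sum contains $c_{\max B+i}$, which occurs in no earlier sum. So all $m$ sums vanish with probability $2^{-bm}$. Finally, $\sum_{m\ge1}2^{Rm+1-bm}<1$.
\end{proof}

Fix such a sequence. Let $\xi_t=(S_t,A_t,V_t,V'_t,W_t)$, $t\in\mathbb Z$, be i.i.d.\ with independent components. Here $S_t$ is a bit with $P(S_t=0)=p$, and the other four components are uniform on $\F_2^b$. We write $A_t^{(i)}$ for the $i$th coordinate of $A_t$. Let $G=(G_{i,i'})_{1\le i<i'}$ be an array of $b\times b$ matrices. For $L\ge1$ and $\Lambda=bL$, define
\begin{equation}\label{hash}
\Phi_t^L=\sum_{i=1}^bA^{(i)}_{t-iL}
+\sum_{i=1}^{\Lambda/2}\big(c_i^\top V_{t-i}+c_i^\top V'_{t-\Lambda+i}\big)
+\sum_{1\le i<i'\le\Lambda}W_{t-i'}^\top G_{i,i'}W_{t-i}.
\end{equation}
This bit depends only on the variables in the window $[t-\Lambda,t-1]$. The first sum will remove dependence across gaps of length at least $L$. The second will remove it across shorter gaps near an end of the window. The third will make it very weak across all other gaps.

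A \emph{schedule} is a finite or infinite sequence of pairs of integers $(r_j,L_j)$, $j=1,2,\dots$, such that
\[
r_1=0,\qquad r_j<L_j,\qquad \Lambda_j:=bL_j\le r_{j+1}.
\]
We set $\Lambda_0=0$. Since $r_j\ge b^{j-1}$ for $j\ge2$,
\begin{equation}\label{sums}
\sum_j\frac1{r_j+1}\le2,\qquad\sum_j2^jp^{r_j}\le4 .
\end{equation}
A time $t$ has \emph{type $j$} if the last $1$ of $S$ at or before $t$ occurs at $t-r_j$. This has probability $(1-p)p^{r_j}$. A time has at most one type, and two times of type $j$ are at least $r_j+1$ apart. Put
\[
\eta_t=\begin{cases}\Phi_t^{L_j}&\text{if $t$ has type $j$},\\0&\text{if $t$ has no type}.\end{cases}
\]
We call the stationary sequence $\omega_t=(\xi_t,\eta_t)$ the \emph{process of the schedule}. Note that $\eta_t$ is a function of $\xi_{\le t}$.

\begin{proposition}\label{key}
For every schedule there is an array $G$ for which the process $\omega$ satisfies
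\[
\alpha(2m)\le10\cdot2^{-5R^2m}\qquad(m\ge1).
\]
In particular $\alpha(k)\le C_Re^{-R^2k}$ for all $k$, where $C_R$ depends only on $R$.
\end{proposition}

\begin{proof}
Fix $m\ge1$. Let $f$ be a function of $\xi_{\le0}$, and let $g$ be a function of $\omega_{2m+1},\dots,\omega_n$ for some $n$, with $|f|,|g|\le1$. It is enough to bound $\Cov(f,g)$ uniformly in $f$, $g$ and $n$.

For $t$ of type $j$, let $s_t=t-\Lambda_j$ be the start of its window. Let $\T$ be the set of times $t>2m$ that have a type and satisfy $s_t\le m$. This set is determined by $S$. Define the \emph{depth} of $t\in\T$ by
\[
d_t=\min(1-s_t,\ t-1-m).
\]
If $d_t\ge d\ge1$, the window of $t$ contains $[1-d,m+d]$. If $t$ has type $j$ and $d_t\le d$, then
\begin{equation}\label{where}
t\in(2m,\ m+1+d]\quad\text{or}\quad t\in[\Lambda_j+1-d,\ \Lambda_j+m].
\end{equation}
For $d\ge m$, these intervals contain at most $d$ and $2d$ integers respectively. For a nonempty finite $U\subset\T$, put $d(U)=\max_{t\in U}d_t$.

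\medskip\noindent\emph{Step 1: Expansion.}
Fix $S$. If $t>2m$ and $t\notin\T$, then $\eta_t$ depends only on variables with time index greater than $m$. A Fourier expansion of $g$ in its remaining arguments $\eta_t$ gives
\[
g=\sum_{U\subset\T\cap(2m,n]}g_U\chi_U,\qquad\chi_U=(-1)^{\sum_{t\in U}\eta_t}.
\]
Here $|g_U|\le1$, and for fixed $S$ the function $g_U$ depends only on variables with index greater than $m$.

Let $F_0$ be the event that $S_1,\dots,S_{2m}$ are not all zero. On $F_0$, the types of all $t>2m$ are determined by $S_{\ge1}$. Thus $g_\emptyset1_{F_0}$ is a function of $\xi_{\ge1}$ and is independent of $f$. With $\mu=E[g_\emptyset1_{F_0}]$, we get
\begin{equation}\label{empty}
|E[fg_\emptyset]-\mu Ef|\le p^{2m}.
\end{equation}

\medskip\noindent\emph{Step 2: Times of small depth have a single type.}
Every $t\in\T$ has a type $j$ with $\Lambda_j>m$. Let $j_0$ be the least index with $\Lambda_{j_0}>m$. Let $F_1$ be the event that some $t\in\T$ with $d_t\le Rm$ has a type greater than $j_0$. (If there is no such index $j_0$, then $\T$ is empty and we take $F_1=\emptyset$.) For $j>j_0$ we have $r_j\ge\Lambda_{j_0}>m$, so (\ref{where}) gives
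\begin{equation}\label{bad}
P(F_1)\le3Rm\sum_{j>j_0}p^{r_j}\le3Rm\,p^m .
\end{equation}

\medskip\noindent\emph{Step 3: Terms of small depth vanish.}
Fix $S$ outside $F_1$, and let $U\ne\emptyset$ have $d(U)\le Rm$. All members of $U$ share the values $L=L_{j_0}$ and $\Lambda=bL$. We claim that $\sum_{t\in U}\eta_t$ has a nonzero coefficient on some coordinate of $A_x$, $V_x$ or $V'_x$ with $1\le x\le m$. Neither $f$ nor $g_U$ depends on that coordinate, and flipping it changes the sign of $\chi_U$. So the claim implies $E[fg_U\chi_U\mid S]=0$.

Suppose first that $t-iL\in[1,m]$ for some $t\in U$ and $1\le i\le b$. The variable $A^{(i)}_{t-iL}$ occurs in $\eta_t$ and in no other $\eta_{t'}$ with $t'\in U$. The claim follows.

Otherwise, for each $t\in U$ the progression $t,t-L,\dots,t-bL=s_t$ jumps over $[1,m]$. Hence $s_t\le0$ and $L>m$, and so $\Lambda/2>(R+1)m$. Since $d_t\le Rm$, each $t\in U$ is of one of two kinds.
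\begin{itemize}
\item[(i)] $0\le t-m-1\le Rm$. For $x\in[1,m]$ we have $1\le t-x<\Lambda/2$. So $\eta_t$ contains $c_{t-x}^\top V_x$ and does not involve $V'_x$.
\item[(ii)] $0\le-s_t<Rm$. For $x\in[1,m]$ we have $1\le x-s_t<\Lambda/2$. So $\eta_t$ contains $c_{x-s_t}^\top V'_x$ and does not involve $V_x$.
\end{itemize}
If $U$ has members of kind (i), let $B$ be the set of their values $t-m-1$. For $1\le i\le m$, the coefficient vector of $V_{m+1-i}$ is $\sum_{e\in B}c_{e+i}$. If $U$ has no such members, let $B=\{-s_t:t\in U\}$. The coefficient vector of $V'_i$ is then $\sum_{e\in B}c_{e+i}$. In both cases Lemma \ref{code} proves the claim.

\medskip\noindent\emph{Step 4: A term of large depth.}
Fix any $S$, and let $d=d(U)>Rm$. Put $w=(W_x)_{1-d\le x\le0}$ and $w'=(W_y)_{m<y\le m+d}$, and freeze all other variables. Then
\[
fg_U\chi_U=f_1(w)\,g_1(w')\,(-1)^{w^\top Mw'},\qquad|f_1|,|g_1|\le1,
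\]
where the $bd\times bd$ matrix $M$ has blocks
\[
M_{x,y}=\sum_{t\in U:\ s_t\le x,\ y<t}G_{t-y,\,t-x}.
\]
Let $\rho_U$ be the proportion of $v\in\F_2^{bd}$ with $Mv=0$. We use the standard inner product estimate (Lindsey's lemma; see Chor and Goldreich, 1988). If $w''$ is an independent copy of $w'$, the Cauchy--Schwarz inequality gives
\[
\big|Ef_1(w)g_1(w')(-1)^{w^\top Mw'}\big|^2\le E\big[g_1(w')g_1(w'')(-1)^{w^\top M(w'+w'')}\big]\le\rho_U .
\]
Hence $|E[fg_U\chi_U\mid S]|\le\sqrt{\rho_U}$.

Now let the matrices $G_{i,i'}$ be independent and uniform. Fix $v\ne0$, and let $y$ be the last index with $v_y\ne0$. Block $x$ of $Mv$ involves only matrices $G_{i,i'}$ with $i'-i\le y-x$. Those with $i'-i=y-x$ enter only through $M_{x,y}v_y$. The block $M_{x,y}$ is a sum of distinct members of the array. This sum is not empty, because a member of $U$ of depth $d$ contributes to it. Taking $x=0,-1,\dots,1-d$ in turn, we see that each block of $Mv$ is uniform given the previous ones. So $Mv=0$ with probability $2^{-bd}$. Including $v=0$, we obtain $E_G\,\rho_U\le2^{1-bd}$, and thus
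\begin{equation}\label{rank}
E_G\sqrt{\rho_U}\le\sqrt2\cdot2^{-12Rd}.
\end{equation}

\medskip\noindent\emph{Step 5: Summing the terms of large depth.}
For $d>Rm$, let $\kappa_d$ be the number of $t\in\T$ with $d_t\le d$. Let $J$ be the largest $j$ for which the second interval in (\ref{where}) contains a time of type $j$, with $J=0$ if there is none. By (\ref{sums}) and the spacing of the times of each type,
\[
E\,2^J\le1+2d\sum_j2^jp^{r_j}\le9d,\qquad
\kappa_d\le d+\sum_{j\le J}\Big(\frac{2d}{r_j+1}+1\Big)\le5d+J .
\]
So the expected number of sets $U$ with $d(U)=d$ is at most $E\,2^{\kappa_d}\le9\cdot2^{6d}$. Define
\[
\Delta_m(G)=E_S\sum_{U\subset\T\text{ finite}:\ d(U)>Rm}\sqrt{\rho_U},
\]
which does not depend on $f$, $g$ or $n$. By (\ref{rank}),
\[
E_G\,\Delta_m\le9\sqrt2\sum_{d>Rm}2^{-6Rd}\le2^{-6R^2m}.
\]
Therefore $E_G\sum_{m\ge1}2^{5R^2m}\Delta_m\le1$. We can thus fix one array $G$ with $\Delta_m(G)\le2^{-5R^2m}$ for all $m$.

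\medskip\noindent\emph{Step 6: Conclusion.}
On $F_1$ we use $|g-g_\emptyset|\le2$, and outside $F_1$ we use Steps 3 and 4. With (\ref{empty}) and (\ref{bad}), this gives
\[
|E[fg]-\mu Ef|\le p^{2m}+6Rm\,p^m+\Delta_m(G)\le5\cdot2^{-5R^2m}.
\]
The case $f=1$ gives the same bound for $|Eg-\mu|$. Hence $|\Cov(f,g)|\le10\cdot2^{-5R^2m}$.
\end{proof}

Consider now a schedule of finite length $j$ and any array $G$. The \emph{twin} of its process is obtained by replacing $\eta_t$, at the times of type $j$ only, by fresh independent fair bits. The twin is a finite-range function of an i.i.d.\ sequence, so it is finitely dependent. Its law does not depend on $L_j$. It depends on $G$ only through the finitely many $G_{i,i'}$ with $i'\le\Lambda_{j-1}$.

\begin{lemma}\label{twin}
If $L_j\ge n+\Lambda_{j-1}$, then $n$ consecutive values have the same law under the process and under its twin.
\end{lemma}

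\begin{proof}
Fix $S$. For $t\in[1,n]$ of type $j$, the sum (\ref{hash}) contains the bit $A^{(1)}_{t-L_j}$, whose index is at most $-\Lambda_{j-1}$. This bit occurs neither in $\xi_1,\dots,\xi_n$ nor in any other $\eta_{t'}$ with $t'\in[1,n]$. Given all variables other than these bits, the $\eta_t$ of type $j$ in $[1,n]$ are therefore independent and fair.
\end{proof}

\subsection*{A4: Coding into two series}

The alphabet of $\omega$ grows with $R$, so we now spell $\omega$ out in bits. Fix $\nu\ge1$ and put $\ell=8b+7$, so that $\ell+1\le200R$. Let $\omega_i=(\xi_i,\eta_i)$ be the process of a schedule, or a twin. Independently, take the set $\K$ of Lemma \ref{frames}, with points $\dots<K_0\le0<K_1<\cdots$. We call $[K_i,K_{i+1})$ the $i$th \emph{frame}.

Define binary sequences $x$ and $y$ as follows. Let $\xi_{i,1},\dots,\xi_{i,4b+1}$ be the bits of $\xi_i$. In the $i$th frame, $x$ reads
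\[
1,\,1,\,0,\ \xi_{i,1},\,0,\ \xi_{i,2},\,0,\ \dots,\ \xi_{i,4b+1},\,0,\ \eta_{i-\nu},\,0,
\]
followed by one more $0$ if the frame has length $\ell+1$. The sequence $y$ equals $\eta_i$ at position $K_i+\ell-1$ and is zero elsewhere. The \emph{coded series} is $Z_t=(X_t,Y_t)$, where
\[
X_t=(x_{\nu(t-1)+1},\dots,x_{\nu t}),\qquad Y_t=(y_{\nu(t-1)+1},\dots,y_{\nu t}).
\]
Since $\omega$ is stationary, renumbering the frames does not change the conditional law of $(x,y)$ given $\K$. Hence $Z$ is stationary.

\begin{lemma}\label{coding}
The coded series has the following properties.
\begin{itemize}
\item[(a)] $Z_1^n$ is a function of $\K$ and $\omega_{-\nu},\dots,\omega_{\nu n}$.
\item[(b)] If $\omega$ is finitely dependent, so is $Z$. If $\omega$ satisfies the bound of Proposition \ref{key}, then $Z$ has $\alpha(k)\le C'e^{-\nu Rk/200}$, where $C'$ depends only on $R$ and $\nu$.
\item[(c)] If $\omega$ is the process of a schedule, then $Z$ is non-causal.
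\item[(d)] If $\omega$ is the twin for a schedule of length $j$, then $\tau\ge\nu(1-p)p^{r_j}\log2/(200R)$.
\end{itemize}
\end{lemma}

\begin{proof}
Part (a) is clear from the definition.

(b) Let $E$ be an event determined by $(x_t,y_t)_{t\le0}$, and $E'$ one determined by $(x_t,y_t)_{t>k}$. The frame containing $k+1$ has an index $i\ge k/(\ell+1)-1$. Given $\K$, the event $E$ depends on $\omega_{\le0}$ and $E'$ depends on $\omega_{\ge i-\nu}$. For large $k$, their conditional covariance is thus at most $\alpha_\omega(i-\nu-1)$ in absolute value, where $\alpha_\omega$ is the mixing coefficient of $\omega$.

Next, $P(E\mid\K)$ is a function of $\K\cap(-\infty,0]$. By the stationarity of $\omega$, $P(E'\mid\K)$ is a function of $\K\cap(k-\ell,\infty)$. These two variables are independent once $k$ exceeds a constant that depends only on $\ell$. The law of total covariance, with $k$ replaced by $\nu k$, gives both assertions.

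(c) The word $11$ occurs in $x$ exactly at the starts of frames. So $x_{\le t}$ shows whether $t$ is of the form $K_i+\ell-1$. If it is, $x_{\le t}$ also shows $\xi_i,\xi_{i-1},\dots$, and these determine $\eta_i$. Thus $y_t$ is a function of $x_{\le t}$, and $Y_{\le0}$ is a function of $X_{\le0}$.

(d) By the chain rule, $\tau=\sum_{t=1}^\nu I(x_t;y_{\le0}\mid x_{<t})$. Let $E_t$ be the event that position $t$ of $x$ carries a bit $\eta_i$ with $i$ of type $j$. This event is determined by $x_{<t}$, and $P(E_t)\ge(1-p)p^{r_j}/(\ell+1)$. On $E_t$, the bit $x_t$ is fair given $x_{<t}$. The same bit appeared in $y$ at least $\nu\ell-1\ge\nu$ positions earlier, at a place determined by $x_{<t}$. So on $E_t$ it is a function of $(x_{<t},y_{\le0})$. The $t$th term is therefore at least $P(E_t)\log2$.
\end{proof}

\subsection*{A5: Proof of Theorem \ref{neg}}

We use a diagonal argument. Arguments of this form go back to Ornstein and Weiss (1990) and earlier, and are used by Sutherland (2026) and Yao (2026). Here Proposition \ref{key} keeps the limiting process within the prescribed mixing class.

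Take $\nu=1$ and $R>200\gamma(a)$. We build an infinite schedule together with sample sizes $n_1<n_2<\cdots$, starting from $r_1=0$. Suppose that $r_1,L_1,\dots,r_{j-1},L_{j-1}$ and $r_j$ have been chosen. For each array $G$, these numbers determine the law $Q_j^G$ of the coded twin for a schedule of length $j$. As $G$ varies, only finitely many laws arise. By Lemma \ref{coding}(b) and (d), each is finitely dependent and causal. So there is $n_j>n_{j-1}$ such that
\[
E_{Q_j^G}\,\phi_{n_j}\ge1-1/j\qquad\text{for every }G.
\]
Choose $L_j>\max(r_j,\ n_j+2+\Lambda_{j-1})$. Then choose $r_{j+1}\ge\Lambda_j$ so large that $2(n_j+2)p^{r_{j+1}}\le1/j$.

The resulting schedule does not depend on $G$. Let $G$ be the array that Proposition \ref{key} provides for it, and let $P$ be the law of the coded process. By Lemma \ref{coding}(b) and (c), $P$ is non-causal and has $\alpha(k)=O(e^{-Rk/200})=O(a_k)$.

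By Lemma \ref{coding}(a), the sample $Z_1^{n_j}$ uses only $n_j+2$ consecutive values of $\omega$. Cutting the schedule after its $j$th pair changes these values with probability at most $(n_j+2)\sum_{i>j}p^{r_i}\le1/j$. For the shortened schedule, Lemma \ref{twin} shows that $Z_1^{n_j}$ has the same law as under $Q_j^G$. Hence $E_P\phi_{n_j}\ge1-2/j$ for every $j$. \qed

\subsection*{A6: Proof of Theorem \ref{thr}}

The upper bound is trivial if $\gamma=0$. If $\gamma>0$ and $Q$ is undetectable, the test of Theorem \ref{pos} has $E_Q\phi_n\to0$. So $\tau(Q)$ cannot exceed the threshold of that theorem. This also settles the case $\gamma=\infty$.

For $\gamma<\infty$, put $\nu=\lfloor\log_2q\rfloor$ and $R=\lfloor200\gamma/\nu\rfloor+1$. Identify $\{0,1\}^\nu$ with a subset of $\mathcal X$ and with a subset of $\mathcal Y$. Let $Q$ be the law of the coded twin for a schedule of length one. It is finitely dependent, and it depends neither on $L_1$ nor on $G$.

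Given $n$, take $L_1=\nu(n+1)+1$ and take $G$ from Proposition \ref{key}. Let $P_n$ be the law of the coded process. Since $\nu R/200>\gamma$, Lemma \ref{coding} gives $P_n\in\N(a,C)$ with $C$ independent of $n$. By Lemmas \ref{twin} and \ref{coding}(a), $Z_1^n$ has the same law under $P_n$ and $Q$. Moreover, Lemma \ref{coding}(d) gives
\[
\tau(Q)\ge\frac{63}{64}\cdot\frac{\nu^2\log2}{200\,(200\gamma+\nu)}\ge10^{-5}\,\frac{(\log q)^2}{\log q+2\gamma},
\]
where we used $\frac12\log_2q\le\nu\le\log_2q$. So $Q$ is undetectable, and the lower bound holds with $c=10^{-5}$.

If $\gamma=0$, Theorem \ref{sim} shows that the law in (\ref{copy}) is undetectable whenever $0<H(\varepsilon_1)<\log q$. Letting $H(\varepsilon_1)\to0$ gives $\tau^*(a)=\log q$. \qed

\subsection*{A7: Proof of Theorem \ref{sim}}

We let the noise in $X$ drive a walk on an expander graph, and we read $Y$ from the walk. Such walks are a standard source of pseudo-randomness; see Hoory et al.\ (2006).

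Choose a set $B$ with $\theta=P(\varepsilon_1\in B)\in(0,1)$, and put $e_t=1\{\varepsilon_t\in B\}$. The matrices
\[
g_0=\begin{pmatrix}1&2\\0&1\end{pmatrix},\qquad g_1=\begin{pmatrix}1&0\\2&1\end{pmatrix}
\]
are Sanov's free generators of a free subgroup of $SL_2(\mathbb Z)$. With $s=g_0^{-1}g_1$, the pair $g_0,s$ is also a free basis. So $\Sigma=\{s,\ g_0^{-1}sg_0\}$ generates a free group of rank two.

Given $n$, take a prime $\pi>3^{n+r}$ large enough for Lemma \ref{bg}, and let $\mathcal G=SL_2(\F_\pi)$. Let $(\Gamma_t,\varepsilon_t)$ be the stationary process in which $\Gamma_t$ is uniform on $\mathcal G$, each $\varepsilon_t$ is independent of the past, and $\Gamma_t=\Gamma_{t-1}g_{e_t}$. For a function $u$ from $\mathcal G$ to the support of $Y_1$, set $Y_t=u(\Gamma_t)$ and define $X_t$ by (\ref{model}). Call the resulting law $P_u$.

\medskip\noindent\emph{The mixture.}
A nonempty product of at most $n+r$ factors $g_0,g_1$ has entries in $[0,3^{n+r}]$ and a positive off-diagonal entry. So it is not the identity modulo $\pi$, and $\Gamma_{1-r},\dots,\Gamma_n$ are distinct. Draw the values of $u$ independently from the law of $Y_1$. Then $Y_{1-r},\dots,Y_n$ are i.i.d.\ with that law and independent of $\varepsilon$. Thus $Z_1^n$ has exactly its distribution under (\ref{model}).

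\medskip\noindent\emph{Each $P_u$ is non-causal.}
Let $\Theta_t=(\Gamma_{t-r+1},\dots,\Gamma_t)$. The pair $(\Theta_{t-1},X_t)$ determines $\varepsilon_t$, and hence $\Theta_t$. So $\Theta_{t-1}$ is a function of $(\Theta_0,X_1^{t-1})$. For every $N$,
\[
r\log|\mathcal G|\ge I(\Theta_0;X_1^N\mid X_{\le0})=\sum_{t=1}^NI(\Theta_0;X_t\mid X_{<t})\ge N\,I(\Theta_0;X_1\mid X_{\le0}).
\]
Hence $X_1$ and $\Theta_0$ are conditionally independent given $X_{\le0}$. The conditional law of $X_1$ given $(Z_{\le0},\Theta_0)$ depends only on $\Theta_0$. It therefore equals the conditional law given $(X_{\le0},\Theta_0)$, and so it equals the conditional law given $X_{\le0}$. This is non-causality.

\medskip\noindent\emph{The mixing bound.}
Let $T$ be the transition operator of $\Gamma$. Then $T^2f=\sum_wp_wf(\cdot\,w)$, where $w$ runs over the four products $g_eg_{e'}$ and $p_w\ge\min(\theta,1-\theta)^2$. Both elements of $\Sigma$ have the form $w^{-1}w'$, namely $(g_0g_0)^{-1}g_0g_1$ and $(g_0g_0)^{-1}g_1g_0$. For $f$ with mean zero, Lemma \ref{bg} gives
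\[
\|f\|^2-\|T^2f\|^2=\frac12\sum_{w,w'}p_wp_{w'}\|f(\cdot\,w)-f(\cdot\,w')\|^2\ge c_0\min(\theta,1-\theta)^4\|f\|^2 .
\]
So the norm of $T^k$ on functions with mean zero decays geometrically, with constants that depend only on $\theta$.

For $k\ge r$, the future $Z_{>k}$ is a function of $\Gamma_{k+1-r}$ and of the noise after time $k+1-r$. The past $Z_{\le0}$ is a function of $(\Gamma_t,\varepsilon_t)_{t\le0}$. By the Markov property, $\alpha(k)$ is at most the norm of $T^{k+1-r}$ on functions with mean zero. This bound holds for every $u$ and is uniform in $n$. \qed

\section*{References}
\begingroup\small\parindent=0pt\parskip=3pt

Bai, Z., Hui, Y., Lv, Z., Wong, W.-K., Zheng, S. and Zhu, Z.-Z. (2017). A new test of multivariate nonlinear causality. arXiv:1703.01102.

Bai, Z., Wong, W.-K. and Zhang, B. (2010). Multivariate linear and nonlinear causality tests. \emph{Math. Comput. Simulation} 81, 5--17.

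Bourgain, J. and Gamburd, A. (2008). Uniform expansion bounds for Cayley graphs of $SL_2(\F_p)$. \emph{Ann. of Math.} 167, 625--642.

Bradley, R. C. (1983). Approximation theorems for strongly mixing random variables. \emph{Michigan Math. J.} 30, 69--81.

Chor, B. and Goldreich, O. (1988). Unbiased bits from sources of weak randomness and probabilistic communication complexity. \emph{SIAM J. Comput.} 17, 230--261.

Denker, M. and Keller, G. (1983). On $U$-statistics and v.\ Mises' statistics for weakly dependent processes. \emph{Z. Wahrsch. Verw. Gebiete} 64, 505--522.

Diks, C. and Panchenko, V. (2005). A note on the Hiemstra-Jones test for Granger non-causality. \emph{Stud. Nonlinear Dyn. Econom.} 9(2).

Diks, C. and Panchenko, V. (2006). A new statistic and practical guidelines for nonparametric Granger causality testing. \emph{J. Econom. Dynam. Control} 30, 1647--1669.

Granger, C. W. J. (1969). Investigating causal relations by econometric models and cross-spectral methods. \emph{Econometrica} 37, 424--438.

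Granger, C. W. J. (1980). Testing for causality: a personal viewpoint. \emph{J. Econom. Dynam. Control} 2, 329--352.

Hiemstra, C. and Jones, J. D. (1994). Testing for linear and nonlinear Granger causality in the stock price-volume relation. \emph{J. Finance} 49, 1639--1664.

Holroyd, A. E. and Liggett, T. M. (2016). Finitely dependent coloring. \emph{Forum Math. Pi} 4, e9. Numbering as in arXiv:1403.2448.

Hoory, S., Linial, N. and Wigderson, A. (2006). Expander graphs and their applications. \emph{Bull. Amer. Math. Soc.} 43, 439--561.

Jiao, J., Permuter, H. H., Zhao, L., Kim, Y.-H. and Weissman, T. (2013). Universal estimation of directed information. \emph{IEEE Trans. Inform. Theory} 59, 6220--6242.

Kontoyiannis, I. and Skoularidou, M. (2016). Estimating the directed information and testing for causality. \emph{IEEE Trans. Inform. Theory} 62, 6053--6067.

Martin, N. F. G. (1974). The Rosenblatt mixing condition and Bernoulli shifts. \emph{Ann. Probab.} 2, 333--338.

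Ornstein, D. S. and Weiss, B. (1990). How sampling reveals a process. \emph{Ann. Probab.} 18, 905--930.

Santana, J. O. and Ferreira, R. F. (2026). Concentration of empirical entropy and transfer entropy for non-regular chains with unbounded memory. arXiv:2609.32713.

Schreiber, T. (2000). Measuring information transfer. \emph{Phys. Rev. Lett.} 85, 461--464.

Shah, R. D. and Peters, J. (2020). The hardness of conditional independence testing and the generalised covariance measure. \emph{Ann. Statist.} 48, 1514--1538.

Shi, J. and Shah, R. D. (2026). Conditional independence testing in time series. arXiv:2609.20772.

Sutherland, D. J. (2026). Conditional independence is not (quite) pointwise testable. arXiv:2609.24221.

Yao, S. (2026). Independence is not always consistently testable. arXiv:2608.07860.

\endgroup
\end{document}
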